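# Objective Inconsistency Compounds: The Exact Cost of Time-Varying Local Steps in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients take different but fixed numbers of local steps, FedAvg with a small learning rate minimizes a reweighted objective, which costs only a constant factor in the loss. We determine what happens when these numbers vary across rounds within $[\tau_{\min},\tau_{\max}]$. For smooth convex clients and small learning rates, the worst-case error of the final model is of order
$$N^{\gamma}\,\Gamma+N^{\gamma-1}LD^2,\qquad \gamma=\frac{\tau_{\max}-\tau_{\min}}{\tau_{\max}+\tau_{\min}}.$$
Here $N$ is the normalized training time, $\Gamma$ the heterogeneity at the optimum, $L$ the smoothness and $D$ the initial distance. Thus a run that starts at the optimum can end with a polynomially larger loss, however small the fluctuations are. The lower bound holds for every sufficiently small learning-rate schedule and extends to FedProx and local momentum. Exact normalization, as in FedNova, removes the growth, and partial normalization does not.

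## 1 Introduction

In federated learning [2], each client improves the shared model by several local steps, and a server averages the results. The number of steps a client completes depends on its data and its hardware. It also changes over time, as devices slow down and recover.

**Fixed Local Steps Cause a Bounded Bias.** Wang, Liu, Liang, Joshi and Poor [1] showed that if client $i$ always takes $\tau_i$ steps, then FedAvg optimizes a surrogate in which that client's weight is multiplied by $\tau_i$. They call this *objective inconsistency*, and they bound the resulting error by a floor that does not grow with training time. For nonnegative losses, the minimizer of the surrogate is within a factor $R=\tau_{\max}/\tau_{\min}$ of optimal.

**The Need to Understand Time-Varying Steps.** The same paper proposes FedNova, which normalizes the local updates, and analyzes it for arbitrarily time-varying steps. Its results on the bias of FedAvg and FedProx use one fixed surrogate. It is natural to expect that changing the steps only moves the model among such surrogates, each of which costs at most a factor $R$.

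**A Sharp Lower Bound.** We show that this expectation is false: *the factors lost to successive surrogates multiply.* Only convexity limits how quickly they accumulate, and we find the exact rate. For small learning rates, the worst-case error of the final model is as follows.

| Method | Local steps | $F(x_T)-F^*$ |
|---|---|---|
| FedAvg | unequal, fixed | $O(\Gamma+LD^2/N)$ |
| FedAvg | time-varying | $\Theta(N^{\gamma}\Gamma+N^{\gamma-1}LD^2)$ |
| FedNova | time-varying | $O(\varepsilon^2\Gamma\log N+LD^2/N)$ |

The parameter $\varepsilon$ is proportional to the local learning rate. In our hard instances each client straggles at most once, and at most three clients straggle at a time.

**Exact Normalization Is Necessary.** Proximal terms and partial normalization lower the exponent but leave it positive. Normalization also matters when all clients share a minimizer, so that every surrogate has the correct solution. In that case it improves the rate from $T^{-2/(R+1)}$ to nearly $1/T$.

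## 2 System Model and Prior Work

**The Setting.** There are $m$ clients with sample weights $p_i>0$ summing to one, and the objective is $F=\sum_i p_iF_i$. The server model after $t$ rounds is $x_t$. All clients participate and compute exact gradients, so our lower bounds also hold under any bound on the gradient variance.

**Assumption 1 (Smooth Convex Clients).** Each $F_i:\mathbb R^d\to[0,\infty)$ is convex and $L$-smooth. The function $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$ and $F^*:=F(x^*)\le\Gamma$.

After each $F_i$ is shifted to have infimum zero, $F^*$ is the heterogeneity measure of Li et al. [4]. Throughout, $O$, $\Omega$ and $\Theta$ hide constants that depend only on $R$.

**Objective Inconsistency.** After [1], FedLin [5] and FedShuffle [6] gave other corrections for unequal local work. Charles and Konečný [7] and M. Wang [8] quantify the bias of local updates through the fixed point of a map that is the same in every round. We know of no earlier sharp bound for the final model under arbitrarily varying local steps.

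**Last-Iterate Analysis.** For nonsmooth problems, the last iterate of the subgradient method loses a logarithmic factor [9, 10], and suitable step sizes remove this loss [11, 12]. Our upper bound uses the moving reference point of Zamani and Glineur [12].

Attia et al. [13] and Garrigos et al. [14] obtain bounds for smooth SGD whose exponents depend on the step size. An intermediate bound in [13] has the same exponent as ours if one sets $R=1/(1-\eta L)$. For SGD that exponent can be improved [13, 15]. Our main contribution is that in the present problem it is attained, even as the learning rate tends to zero. The closest negative result concerns adversarial task orders in continual learning [16], where weights can vanish, which corresponds to $R=\infty$.

**Borrowed Tools.** Building a hard function as a maximum of affine pieces along a planned path is standard [10, 12]. We also adapt the classical error estimate for Moreau–Yosida approximation [17] and Hardy's inequality with a logarithmic remainder [18]. We prove the versions we need.

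## 3 A Case Study with Two Clients

Suppose that a fast client has loss $f$ and a slow client has loss zero. The current surrogate counts the fast client $R$ times as heavily. It therefore favors a move that clears the fast client's loss and gives the slow client any loss below $Rf$. If the two clients then exchange speeds, the trade can be repeated in a new direction.

**Lemma 1 (Inconsistency Compounds).** Let $R=\tau_{\max}/\tau_{\min}>1$, $0<\eta\le1/(5L\tau_{\max})$ and $M\ge1$. There are two equally weighted, nonnegative, convex, $L$-smooth clients on $\mathbb R^M$ with the following property. One takes $\tau_{\min}$ steps, the other takes $\tau_{\max}$, and they exchange these numbers $M-1$ times. After $T$ rounds, with $\eta L\tau_{\min}T\le e^{O(M)}$, FedAvg satisfies
$$F(x_T)\ \ge\ \frac14\Big(\frac{R+3}{4}\Big)^{M}F(x_0)>0 .$$

The proof is in Appendix A. The amplification is already polynomial in the training time. We next find the largest possible exponent.

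## 4 Tight Bounds for Time-Varying Local Updates

### 4.1 The Update Rule

We write the generalized rule of [1] as
$$x_{t+1}=x_t-h_t\sum_{i=1}^m p_i\,r_{i,t}\,d_{i,t},\qquad r_{i,t}\in[1,R].\tag{1}$$
It has three components.

1. **Normalized gradient.** The vector $d_{i,t}$ is a convex combination of the gradients of $F_i$ at the local iterates of round $t$.
2. **Relative weight.** The number $r_{i,t}$ is the influence of client $i$ relative to its sample weight. We call the client *slow* if $r_{i,t}=1$ and *fast* if $r_{i,t}=R$.
3. **Server step.** The steps $h_t>0$ define the training time $N=L\sum_{t<T}h_t$.

In [1], a local solver is described by a nonnegative vector $\mathbf a$, and its update is $-\eta\|\mathbf a\|_1d_{i,t}$. This gives the following cases.

- **FedAvg.** Here $h_t=\eta_t\tau_{\min}$ and $R=\tau_{\max}/\tau_{\min}$.
- **FedProx [3].** For fixed $\alpha=\eta\mu\in(0,1)$, we have $R=\dfrac{1-(1-\alpha)^{\tau_{\max}}}{1-(1-\alpha)^{\tau_{\min}}}$.
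- **Local momentum or decay.** Here $R$ is the ratio of the largest and smallest values of $\|\mathbf a\|_1$.
- **FedNova.** Here $h_t=\eta_t\tau_{\rm eff}^{(t)}$ and $R=1$.

**Assumption 2 (Small Steps).** We have $h_tRL\le1/4$. For some $\varepsilon\le1/4$ and every convex $L$-smooth $F_i$, each local iterate $y$ of round $t$ satisfies $L\|y-x_t\|\le\varepsilon\|\nabla F_i(x_t)\|$.

For every solver above, $x_t-y$ is a nonnegative combination of earlier local gradients with total coefficient at most $\eta\|\mathbf a\|_1$. The largest displacement $\Delta$ therefore obeys $\Delta\le\eta\|\mathbf a\|_1(\|\nabla F_i(x_t)\|+L\Delta)$. So the second condition holds whenever $\eta L\|\mathbf a\|_1\le1/5$, with $\varepsilon=\frac54\max\eta L\|\mathbf a\|_1$.

### 4.2 Convergence Analysis for Smooth Convex Functions

Let $\gamma=(R-1)/(R+1)$.

**Theorem 1 (Upper Bound).** Put $\hat R=R/(1-2\varepsilon^2)$, $\hat N=(1-2\varepsilon^2)N$ and $\hat\gamma=(\hat R-1)/(\hat R+1)$, so that $\hat\gamma\le\gamma+2\varepsilon^2$. Under Assumptions 1 and 2, for every choice of the weights $r_{i,t}$,
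$$F(x_T)-F^*\le LD^2(1+\hat N)^{\hat\gamma-1}+2(\hat R+1)\big[(1+\hat N)^{\hat\gamma}-1\big]\Gamma .$$

The lower bound applies to all surrogates at once. For $r\in[1,R]^m$ write $F_r=\sum_ip_ir_iF_i$. This family includes $F$.

**Theorem 2 (Lower Bound).** Let $R>1$, and let $L,\Gamma,D>0$. Fix local solvers and steps $h_0,\dots,h_{T-1}$ satisfying Assumption 2. For each statement below, there are an instance satisfying Assumption 1 and a predetermined schedule $r_{i,t}\in\{1,R\}$ for which it holds.

**(a)** Provided $N\ge N_0(R)$: the initial point minimizes $F$, and for all $r\in[1,R]^m$,
$$\|\nabla F_r(x_T)\|^2=\Omega\big(L\,\Gamma N^{\gamma}\big).$$

**(b)** The point $x^*$ minimizes every $F_i$, $F^*=0$, and for all $r\in[1,R]^m$,
$$\|\nabla F_r(x_T)\|^2=\Omega\big(L^2D^2(1+N)^{\gamma-1}\big).$$

In both instances $m,d=O(\log^7(2+N))$. Each client is slow during at most one interval of rounds, and at most three clients are slow in any round.

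The proofs are in Appendices B and C.

**Discussion.** Recall that $\|\nabla F\|^2\le2L(F-F^*)$. If $N\ge N_0$ and $\varepsilon^2\log(1+N)\le1$, the two theorems give
$$\sup\,\big(F(x_T)-F^*\big)=\Theta\big(N^\gamma\Gamma+N^{\gamma-1}LD^2\big),\tag{2}$$
where the supremum is over instances and schedules. The same holds for $\|\nabla F(x_T)\|^2/L$. Both conditions hold for large $T$ under the learning rate $\eta\propto T^{-1/2}$ prescribed in [1]. With that choice, the worst-case error of FedAvg grows like $T^{\gamma/2}$.

**Consistency with Previous Results.** Theorem 2 of [1] concerns the best iterate, fixed weights and a uniform bound on gradient dissimilarity, so there is no contradiction. In our setting too, the best iterate has error $O(\Gamma+LD^2/N)$. The final iterate has the same bound if the weights are fixed and $\varepsilon^2\log(1+N)\le1$ (Appendix B.3). Equation (2) is the cost of asking for both the final model and time-varying steps.

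**Where the Exponent Comes From.** The proof forces the model along a path $x(t)$ with loss $f(t)$. Informally, convexity allows this when
$$\tfrac{d}{dt}\tfrac12\|x(t)-x(s)\|^2\le Rf(s)-f(t)\quad\text{for all }s,t .$$
Take $f(t)=(T-t)^{-\gamma}$ and require equality for $s<t$. This prescribes all pairwise distances. Realizing them in a Hilbert space amounts to a weighted Hardy inequality, whose sharp constant corresponds to $\gamma=(R-1)/(R+1)$.

## 5 Consequences for Normalized Averaging

**FedNova Converges in the Last Iterate.** With $R=1$ and $\varepsilon^2\log(1+N)\le1$, Theorem 1 gives
$$F(x_T)-F^*=O\Big(\frac{LD^2}{1+N}+\varepsilon^2\,\Gamma\log(1+N)\Big).\tag{3}$$
This tends to zero for $\eta\propto T^{-1/2}$, under every bounded schedule of local steps and without a dissimilarity assumption.

**Tuning the Learning Rate Does Not Replace Normalization.**

**Corollary 1 (The Error Floor).** Let $R>1$ and $0<\Gamma\le LD^2$. The infimum of the worst-case final error of FedAvg, over all $T$ and all learning rates $\eta_t\le1/(5L\tau_{\max})$, is
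$$\Theta\big(\Gamma^{1-\gamma}(LD^2)^{\gamma}\big).$$

*Proof.* For $N\ge N_0$, take the geometric mean of the bounds in Theorem 2(a) and (b), with exponents $1-\gamma$ and $\gamma$. For $N<N_0$, part (b) gives $\Omega(LD^2)$. For the upper bound, apply Theorem 1 with $N=LD^2/\Gamma$ and sufficiently small steps. ∎

The floor exceeds the $O(\Gamma)$ floor for fixed steps by an unbounded factor.

**Partial Corrections Only Change the Exponent.** If $\tau_{\min}<\tau_{\max}$, FedProx has $R>1$ for every fixed $\alpha<1$. Dividing the FedAvg update by $\tau_i^{\beta}$ gives $R=(\tau_{\max}/\tau_{\min})^{|1-\beta|}$. Only the exact normalization $\beta=1$ escapes Theorem 2.

**A Speedup under a Common Minimizer.** Let $\Gamma=0$, and allow any learning rates $\eta_t\le1/L$. Theorem 2(b), applied with smoothness $L/(5\tau_{\max})$, shows that FedAvg has worst-case error $\Omega(LD^2T^{-2/(R+1)}/\tau_{\max})$.

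By (3), FedNova with $\tau_{\rm eff}=\sum_ip_i\tau_i$ and $\eta=1/(5L\tau_{\max}\sqrt{\log(2+T)})$ has error $O(LD^2\sqrt{\log(2+T)}/T)$. For $R=3$, the comparison is $T^{-1/2}$ against nearly $T^{-1}$.

## 6 Concluding Remarks

A single surrogate objective does not describe FedAvg once the local steps vary. The worst-case final error then follows a power law whose exponent depends only on the ratio between the largest and smallest local progress.

Our lower bound uses an adversarial schedule and an instance that depends on the horizon, and its constants deteriorate as $R\to1$. Our upper bound assumes exact gradients. We have not determined the sharp exponent for a fixed number of clients or for quadratic losses.

## Appendix A. Proof of Lemma 1: Compounding with Two Clients

Sections A.1 and A.2 are also used for Theorem 2.

### A.1 Preliminaries: Scaling and Smoothing

Suppose that $\hat F_i$ is $\Lambda$-smooth and $\nu>0$. Then $F_i(x)=(L\nu^2/\Lambda)\hat F_i(x/\nu)$ is $L$-smooth. For a run on the $F_i$, the rescaled iterates $x_t/\nu$ satisfy (1) and the inequalities of Assumption 2 for the $\hat F_i$, with steps $h_tL/\Lambda$ and the same $N$.

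Our lower bounds use only these relations. We may therefore take $L\ge1$ to be a constant depending on $R$, chosen last. In particular, $h_t\le1$.

We design convex functions $\phi_i\ge0$ and give client $i$ the Moreau envelope
$$F_i(x)=\min_y\{\phi_i(y)+\tfrac L2\|x-y\|^2\}.$$
It is convex and $L$-smooth, and it satisfies $0\le F_i\le\phi_i$ and $\nabla F_i(y)\in\partial\phi_i(y-\nabla F_i(y)/L)$.

**Lemma 2 (Tracking).** Let $z_0=x_0$ and $z_{t+1}=z_t-h_t\sum_ip_ir_{i,t}g_{i,t}$, where $g_{i,t}\in\partial\phi_i(z_t)$. Define the energy $\mathcal E=\sum_th_t\sum_ip_i\|g_{i,t}\|^2$. Then $\|x_T-z_T\|^2\le3R\mathcal E/L$.

*Proof.* Fix a client and a local iterate $y$. Write $\hat g=\nabla F_i(y)$ and $g=g_{i,t}$. Assumption 2 and smoothness give $L\|y-x_t\|\le\frac{\varepsilon}{1-\varepsilon}\|\hat g\|\le\|\hat g\|/3$. Monotonicity of $\partial\phi_i$ gives $\langle\hat g-g,\,y-\hat g/L-z_t\rangle\ge0$. Hence
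$$\begin{aligned}L\langle\hat g-g,x_t-z_t\rangle&\ge\langle\hat g-g,\hat g\rangle-\tfrac13\|\hat g-g\|\|\hat g\|\\&\ge\tfrac23\|\hat g-g\|^2-\tfrac43\|\hat g-g\|\|g\|\ \ge\ \tfrac13\|\hat g-g\|^2-\tfrac43\|g\|^2 .\end{aligned}$$
By Jensen's inequality, the resulting bound also holds with $d_{i,t}$ in place of $\hat g$. Expanding the square and applying Cauchy–Schwarz,
$$\begin{aligned}\|x_{t+1}-z_{t+1}\|^2\le\|x_t-z_t\|^2&+\Big(h_t^2R-\frac{2h_t}{3L}\Big)\sum_ip_ir_{i,t}\|d_{i,t}-g_{i,t}\|^2\\&+\frac{8h_tR}{3L}\sum_ip_i\|g_{i,t}\|^2 .\end{aligned}$$
The middle term is nonpositive. Summing over $t$ proves the claim. ∎

### A.2 Forcing a Polygonal Path

Indices now run backward in time. Suppose we are given:

- points $v_0,\dots,v_M$;
- affine functions $\lambda_j$ with $\lambda_j(v_k)=\mathbf 1\{j=k\}$;
- positive nonincreasing sequences $f_j$ and $b_j$.

*Phase* $n$ moves from $v_n$ to $v_{n-1}$ in time $\delta_n$, with velocity $s_n=(v_{n-1}-v_n)/\delta_n$. Define
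$$\ell_n(x)=f_{n-1}+b_{n-1}+\langle s_n,v_{n-1}-x\rangle,\qquad\alpha_{nj}=(\ell_n(v_j)-b_j)_+,$$
$$\psi_n=\ell_n-\sum_j\alpha_{nj}\lambda_j,\qquad\psi=\max\{0,b_M\lambda_M,\psi_1,\dots,\psi_M\},\qquad\chi_j=f_j(\lambda_j)_+ .$$
Note that $\alpha_{n,n-1}=f_{n-1}$ and $\alpha_{nn}\ge f_n$.

**Lemma 3.** We have $\psi(v_j)=b_j$. Suppose that weights $\rho_{nj}\ge1$ satisfy $\alpha_{nj}\le\rho_{nj}f_j$, with equality for $j=n-1,n$. Then at every point of the segment $[v_n,v_{n-1}]$,
$$\nabla\psi_n\in\partial\psi,\qquad\frac{\alpha_{nj}}{\rho_{nj}}\nabla\lambda_j\in\partial\chi_j,\qquad-s_n=\nabla\psi_n+\sum_j\alpha_{nj}\nabla\lambda_j .$$

*Proof.* We have $\psi_n(v_j)=\min\{\ell_n(v_j),b_j\}\le b_j$, with equality for $j=n-1,n$. Thus $\psi(v_j)=b_j$, and convexity gives $\psi=\psi_n$ on the segment. On the segment, $\lambda_{n-1}$ and $\lambda_n$ are nonnegative and the other $\lambda_j$ vanish, which gives the second inclusion. The identity is the definition of $\psi_n$. ∎

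So phase $n$ is an exact subgradient trajectory of $\psi+\sum_j\rho_{nj}\chi_j$. If every phase consists of whole rounds, the path supplies the sequence $z_t$ of Lemma 2, with $z_T=v_0$.

In both constructions we will have $\mathcal E=O(1)$, $\|\nabla\lambda_0\|=O(1)$ and $f_0=\Theta(1)$, uniformly in $L$. Some client with $p_i\ge1/7$ will satisfy $p_i\phi_i\ge f_0\lambda_0$. Taking envelopes and using Lemma 2, we obtain
$$F(x_T)\ge f_0\lambda_0(x_T)-\frac{f_0^2\|\nabla\lambda_0\|^2}{2Lp_i}\ge f_0-O(L^{-1/2})\ge\frac{f_0}2\tag{4}$$
once the constant $L$ is large enough.

### A.3 The Two-Client Instance

Let $\rho=(R+3)/4$ and $f_j=b_j=\rho^{-j}$. For the constant step $h$, put $\delta_n=K^nh\lceil1/h\rceil$, where $K$ is a large integer depending on $R$. Choose $s_1,\dots,s_M\in\mathbb R^M$ with
$$\delta_n\|s_n\|^2=\tfrac{R-1}2f_n,\qquad\delta_{n+1}\langle s_n,s_{n+1}\rangle=-(R+1)f_n,$$
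and all other inner products zero.

After normalization to unit vectors, the nonzero off-diagonal entries have magnitude $(2/\gamma)\sqrt{\rho/K}\le1/4$. The normalized Gram matrix is therefore at least $I/2$, and such vectors exist. They define a simplex $v_0,\dots,v_M$. Let $\lambda_j$ be its barycentric coordinates. The product $\langle\nabla\lambda_j,s_n\rangle$ equals $\pm1/\delta_n$ for $n\in\{j,j+1\}$ and vanishes otherwise. Hence $\|\nabla\lambda_j\|^2=O(1/(\delta_jf_j))$.

Since $\ell_n(v_j)-\ell_n(v_{j-1})=\delta_j\langle s_n,s_j\rangle$,
$$\ell_n(v_j)=\begin{cases}0,&j>n,\\(R+1)f_n,&j=n,\\2f_{n-1},&j=n-1,\\\big(2+\frac{R+1}K\big)f_{n-1}\le2f_{n-2},&j<n-1.\end{cases}$$
Thus $\alpha_{nn}=Rf_n$, and $\alpha_{nj}\le f_j$ for $j\ne n$. Also $\alpha_{nj}=0$ unless $0\le n-j=O(1)$.

For $i=0,1$ set
$$\tfrac12\phi_i=\frac{\psi}{R+1}+\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j .$$
In phase $n$, the client with $i\equiv n$ is fast and the other is slow. Lemma 3 applies. Its subgradients have squared norm $O(f_n/\delta_n)$, so $\mathcal E=O(\sum_nf_n)=O(1)$.

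Start at $x_0=v_M$. Then $F(x_0)\le2\rho^{-M}$ and $N=O(K^M)$, while (4) gives $F(x_T)\ge1/2$. Finally $F(x_0)>0$, since otherwise the model would not move. ∎

## Appendix B. Proof of Theorem 1: The Upper Bound

### B.1 One Round

Write $x=x_t$ and $x^+=x_{t+1}$. For a local iterate $y$ and any $z$, convexity and smoothness give
$$F_i(x^+)-F_i(z)\le\langle\nabla F_i(y),x^+-z\rangle+\tfrac L2\|x^+-y\|^2 .$$
By Assumption 2, $\|x^+-y\|\le(1+\varepsilon)\|x^+-x\|+\frac\varepsilon L\|\nabla F_i(x^+)\|$. Since $\|\nabla F_i\|^2\le2LF_i$, the last term in the display is at most $2L\|x^+-x\|^2+2\varepsilon^2F_i(x^+)$.

Average over $y$, multiply by $h_tp_ir_{i,t}$ and sum over $i$. Put $k_t=(1-2\varepsilon^2)h_t$. Using $F_i\ge0$ and $2h_tRL\le1/2$, we get
$$k_tF(x^+)+\tfrac12\|x^+-z\|^2\le\hat Rk_tF(z)+\tfrac12\|x-z\|^2 .\tag{5}$$

### B.2 A Potential Function

Let $E=F-F^*$, and define
$$w_t=\frac1L+\sum_{s=t}^{T-1}k_s,\qquad c_t=(\hat R+1)\Big(w_t-\frac1{2L}\Big),\qquad P_t=\min_z\Big\{c_tE(z)+\tfrac12\|x_t-z\|^2\Big\}.$$
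Set $\theta=k_t/c_t<1/2$. Since $c_{t+1}=c_t-(\hat R+1)k_t\le(1-\theta)^2c_t$, we have
$$\theta c_{t+1}\le(1-\theta)^2k_t,\qquad c_{t+1}\le(1-\theta)(c_{t+1}+k_t).$$
Let $z$ attain $P_t$, and test $P_{t+1}$ at $(1-\theta)z+\theta x_{t+1}$. Convexity and (5) yield
$$\begin{aligned}P_{t+1}&\le(1-\theta)^2\Big[(c_{t+1}+k_t)E(z)+k_tE(x_{t+1})+\tfrac12\|x_{t+1}-z\|^2\Big]\\&\le(1-\theta)^2\big[P_t+(\hat R-1)k_t\Gamma\big].\end{aligned}$$

Because $k_t\le1/(2L)$, we have $\log(w_t/w_{t+1})\le k_t/w_{t+1}\le(\hat R+1)\theta$. Hence $(1-\theta)^2\le(w_{t+1}/w_t)^{1-\hat\gamma}$. Concavity gives $\hat\gamma k_tw_t^{\hat\gamma-1}\le w_t^{\hat\gamma}-w_{t+1}^{\hat\gamma}$. Therefore
$$w_{t+1}^{\hat\gamma-1}P_{t+1}\le w_t^{\hat\gamma-1}P_t+(\hat R+1)\Gamma\,(w_t^{\hat\gamma}-w_{t+1}^{\hat\gamma}).$$

Sum over $t$, using $P_0\le D^2/2$, $w_0=(1+\hat N)/L$ and $w_T=1/L$. Smoothness gives $E(x)\le2E(z)+L\|x-z\|^2$, and $c_T\ge1/L$. Thus $E(x_T)\le2LP_T$, which proves the theorem. ∎

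### B.3 The Best Iterate and Fixed Weights

Summing (5) at $z=x^*$ gives $\min_tE(x_t)\le(\hat R-1)\Gamma+LD^2/(2\hat N)$.

Section B.2 also works with $E=F$ and no $\Gamma$ term. Bounding $P_0$ at an arbitrary $z$ then gives
$$F(x_T)\le(1+\hat N)^{\hat\gamma}\Big[2(\hat R+1)F(z)+\frac{L\|x_0-z\|^2}{1+\hat N}\Big].$$
For fixed weights $r$, apply this with ratio $1$ and $z=x^*$ to the surrogate $F_r/\sum_ip_ir_i$, which lies between $F/R$ and $RF$. If $\varepsilon^2\log(1+N)\le1$, the result is $F(x_T)=O(\Gamma+LD^2/N)$.

## Appendix C. Proof of Theorem 2: The Lower Bound

We use the normalization of A.1, and write $H=\sum_th_t=N/L$.

### C.1 A Curve with Prescribed Distances

For $u\ge e$ define
$$G(u)=Ru^{-\gamma},\qquad\bar f(u)=u^{-\gamma}\Big(1+\frac{R-1}{16\log^2u}\Big),\qquad q=G-\bar f>0 .$$
Consider Lipschitz functions $\Psi$ on $[e,\infty)$ that vanish at $e$ and are eventually constant. Put
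$$Q(\Psi)=2\int_e^\infty\big(q\,\Psi'^2+G'\Psi\Psi'\big)\,du .$$

**Lemma 4 (Hardy Inequality).** $0\le Q(\Psi)\le2\int q\,\Psi'^2$.

*Proof.* The upper bound follows from $2\int G'\Psi\Psi'=-\int G''\Psi^2\le0$.

For the lower bound, let $\vartheta=1/(2\log u)\le1/2$ and $V=(1+2\vartheta)G'$. Adding $\int(V\Psi^2)'=0$ gives
$$Q(\Psi)=\int\big[2q\Psi'^2+4(1+\vartheta)G'\Psi\Psi'+V'\Psi^2\big].$$
Direct computation shows that
$$V'=G''\Big(1+2\vartheta+\frac{4\vartheta^2}{1+\gamma}\Big),\qquad q=(R-1)u^{-\gamma}\Big(1-\frac{\vartheta^2}4\Big)=\frac{2G'^2}{G''}\Big(1-\frac{\vartheta^2}4\Big).$$
The last equality is where $\gamma=(R-1)/(R+1)$ is used. Consequently
$$2qV'\ge4G'^2(1-\vartheta^2/4)(1+2\vartheta+2\vartheta^2)\ge4G'^2(1+\vartheta)^2,$$
so the integrand is nonnegative. ∎

Modulo its null space, $Q$ is the squared norm of an inner product space. Let $X(a)$ be the function $\min(\cdot,a)-e$, and let $W(a,b)=\frac12\|X(a)-X(b)\|^2$. Integration by parts gives
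$$W(a,b)=\int_a^b\big(G(b)-\bar f(u)\big)\,du\qquad(a\le b).\tag{6}$$
In particular $\|X(a)\|^2\le2Ra^{1-\gamma}$. For all $a\ne b$,
$$-\partial_aW(a,b)\le\min\{G(b)-\bar f(a),\ G(a)\}.\tag{7}$$
For $a<b$, the left side equals $G(b)-\bar f(a)$. For $a>b$, it equals $-q(a)-G'(a)(a-b)$. This is at most $\gamma G(a)$, and by convexity of $G$ it is at most $G(b)-G(a)$.

### C.2 Averaging and Discretizing the Curve

The curve $X$ is not differentiable, so we average it over short windows. Let $\omega(u)=\log^{-3}u$. For $\xi$ uniform on $[0,1]$, define
$$U_u=u(1+\xi\,\omega(u)),\qquad\bar X(u)=\mathbb E\,X(U_u).$$
We work on $u\ge u_0$, where $u_0$ is a large constant fixed at the end of this subsection. Until then, implied constants do not depend on $u_0$. Note that $dU_u/du\in[1,1+\omega(u)]$.

Label the round boundary $t\in\{0,\dots,T\}$ by $u_0+\sum_{s=t}^{T-1}h_s$, and continue the labels beyond $u_0+H$ with unit spacing. Write $\omega_n=\omega(u_n)$, and let $u_n$ be the smallest label that is at least $u_{n-1}(1+\omega_{n-1}^2)$. Put $\delta_n=u_n-u_{n-1}$ and $\delta_0=\delta_1$. Consecutive labels differ by at most $1$, so
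$$\delta_n=\Theta(u_n\omega_n^2),\qquad\log^7u_n\ge n+1 .\tag{8}$$
The second bound follows from $\log u_n-\log u_{n-1}\ge\frac12\log^{-6}u_{n-1}$.

Add new orthonormal directions $\mathbf e_0,\dots,\mathbf e_M$, with $M$ chosen in C.5. Set
$$f_n=u_n^{-\gamma},\qquad b_n=\omega_nf_n,\qquad v_n=\bar X(u_n)+\sqrt{\delta_nb_n}\,\mathbf e_n,\qquad\lambda_n(x)=\frac{\langle\mathbf e_n,x\rangle}{\sqrt{\delta_nb_n}} .$$
Then $\|v_n\|^2=O(u_n^{1-\gamma})$. We use the notation of A.2 for these data.

**Length of a phase.** Let $\Psi=\bar X(u_n)-\bar X(u_{n-1})$. Its derivative at $a$ is $\Pr(U_{u_{n-1}}\le a<U_{u_n})$. We have $U_{u_n}-U_{u_{n-1}}\le2\delta_n$, and $U_{u_{n-1}}$ is uniform on an interval of length $u_{n-1}\omega_{n-1}$. Hence $0\le\Psi'=O(\omega_n)$ and $\int\Psi'\le2\delta_n$. Lemma 4 now gives
$$\|v_n-v_{n-1}\|^2=O(\delta_nb_n).\tag{9}$$

**Distances to other vertices.** Let $\tilde U$ use an independent copy of $\xi$, and put $S(u)=\mathbb E\,W(U_u,\tilde U_u)$. The variance decomposition reads
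$$\tfrac12\|\bar X(u)-\bar X(u_j)\|^2=\mathbb E\,W(U_u,\tilde U_{u_j})-\tfrac12S(u)-\tfrac12S(u_j).$$

Take $u\in[u_{n-1},u_n]$, and let $a<b$ lie in the range of $U_u$. By (6), both partial derivatives of $W$ at $(a,b)$ are $O(f_n)$. Their sum is
$$\bar f(a)-\bar f(b)+G'(b)(b-a)=O(b_n).$$
Since $dU_u/du=1+O(\omega_n)$, the chain rule gives $S'(u)=O(b_n)$.

Next, $G(\tilde U_{u_j})\le Rf_j$, $G(U_u)\le Rf_{n-1}$ and $\bar f(U_u)=\bar f(u_{n-1})+O(b_n)$. By (7), uniformly in $j$,
$$-\partial_u\tfrac12\|\bar X(u)-\bar X(u_j)\|^2\le\min\{Rf_j-\bar f(u_{n-1}),\ Rf_{n-1}\}+O(b_n).$$
The factor $dU_u/du$ contributes only $O(b_n)$, because the minimum has magnitude $O(f_n)$.

Integrate this over the phase, and use the identity
$$2\delta_n\langle s_n,v_{n-1}-v_j\rangle=\|v_{n-1}-v_j\|^2-\|v_n-v_j\|^2+\|v_n-v_{n-1}\|^2 .$$
The last term is bounded by (9), and the added directions contribute $O(\delta_nb_n)$. We obtain
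$$\ell_n(v_j)\le f_{n-1}+\min\{Rf_j-\bar f(u_{n-1}),\ Rf_{n-1}\}+O(b_n).$$
The margin $\bar f(u_{n-1})-f_{n-1}$ has order $f_n/\log^2u_n$, while $b_n=f_n/\log^3u_n$. Fix $u_0=u_0(R)$ so large that the margin dominates. Then, for all $n$ and $j$,
$$\ell_n(v_j)\le Rf_j\qquad\text{and}\qquad\ell_n(v_j)\le O(f_n).\tag{10}$$

### C.3 Clients, Schedule and Energy

By (10), $\alpha_{nj}\le Rf_j$. For $j\ge1$, choose $\theta_j\in[0,1]$ with $\theta_j+R(1-\theta_j)=\alpha_{jj}/f_j$. Set $\theta_0=1$. The clients are as follows.

- One client has $p_i\phi_i=\psi/R$ and is always fast.
- For each $j$, two clients have $p_i\phi_i=\theta_j\chi_j$ and $p_i\phi_i=(1-\theta_j)\chi_j$. Both are slow in phase $j+1$, and the first is also slow in phase $j$, whenever these indices lie in $\{1,\dots,M\}$. At all other times they are fast.

Take the sample weights proportional to $1$ for the first client and to $(j+1)^{-2}$ for each client of pair $j$. Part (a) adds two more clients of weight $1$. In either case the normalizing sum is below $7$.

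The total weight on $\chi_j$ in phase $n$ is $1$ for $j=n-1$, is $\alpha_{nn}/f_n$ for $j=n$, and is $R$ otherwise. So Lemma 3 applies. The vectors $\nabla\lambda_j$ are orthogonal, and hence
$$\mathcal E=O\Big(\sum_n\delta_n\|s_n\|^2+\sum_j\frac{(j+1)^2f_j^2}{\delta_jb_j}\sum_{n:\,\alpha_{nj}>0}\delta_n\Big).$$
If $\alpha_{nj}>0$, then (10) gives $b_j=O(f_n)$, that is, $u_n=O(u_j\omega_j^{-1/\gamma})$. This bounds the inner sum. By (8) and (9),
$$\mathcal E=O\Big(\sum_j(j+1)^2\,\omega_j^{-3-1/\gamma}\,u_j^{-\gamma}\Big)=O\Big(\sum_je^{-\gamma j^{1/7}/2}\Big)=O(1),$$
uniformly in $M$ and $L$.

### C.4 A Common Minimizer

Let $Y=X(4u_M)-X(2u_M)$. For $a\le b\le2u_M$, the definition of $Q$ gives
$$\langle X(a)-X(b),Y\rangle=(b-a)\big(G(2u_M)-G(4u_M)\big).$$
Since $dU_u/du\ge1$, it follows that $\langle s_n,Y\rangle\ge R(2^{-\gamma}-4^{-\gamma})f_M$ for all $n\le M$. Define
$$v_*=\bar X(u_M)+\frac{Y}{2^{-\gamma}-4^{-\gamma}} .$$
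We have $\langle s_n,\mathbf e_M\rangle\le0$, so (10) gives $\ell_n(v_*)\le\ell_n(v_M)-Rf_M\le0$. Every $\lambda_j$ vanishes at $v_*$. Therefore all the client losses defined so far vanish at $v_*$, and so do their envelopes.

Moreover $\|v_*\|^2=O(u_M^{1-\gamma})$. We restrict the construction to the span of $Y$, the $\bar X(u_n)$ and the $\mathbf e_n$, which has dimension at most $2M+3$.

### C.5 Final Results

Let $J$ be the first index with $f_J\le f_0/(16R)$. Then $u_J=O(1)$.

**The instance for (b).** Let $M\ge J$ be the smallest index with $u_M\ge u_0+H$. Start at the point of the polygonal path whose label is $u_0+H$. The common minimizer $v_*$ satisfies $\|x_0-v_*\|^2=O((1+N)^{1-\gamma})$.

**The instance for (a).** Let $M$ be the last index with $u_M\le u_0+H/2$. When $H$ is large, $M\ge J$ and $u_M=\Theta(H)$. Start at $x_0=v_*$, and use the first $u_0+H-u_M\ge H/2$ units of time to move straight to $v_M$. The velocity $s_*$ of this initial phase satisfies $\|s_*\|^2=O(u_M^{-1-\gamma})$.

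On the initial segment, $\psi=b_M\lambda_M$ and $\lambda_j=0$ for $j<M$. The existing clients are all fast there, so their weighted subgradients can be chosen to sum to $(b_M+Rf_M)\nabla\lambda_M$. Put
$$\zeta=\frac{s_*+(b_M+Rf_M)\nabla\lambda_M}{R-1},\qquad B=\max_j|\langle\zeta,v_j-v_*\rangle|=O(f_M).$$
Add two equally weighted clients with
$$p_\pm\phi_\pm(x)=\big(B\pm\langle\zeta,x-v_*\rangle\big)_+ .$$
Along the whole path, $\pm\zeta$ are subgradients of these functions.

In the initial phase, client $+$ is slow and client $-$ is fast. The total weighted subgradient is then exactly $-s_*$. Afterward both are fast, and their contributions cancel. The extra energy is
$$O\big(H\|s_*\|^2+Hf_M^2\|\nabla\lambda_M\|^2\big)=O(f_M\omega_M^{-3})=O(1).$$

The sum $F_++F_-$ is convex and symmetric about $v_*$, and all other losses vanish at $v_*$. Hence $x_0=v_*$ minimizes $F$, and $F^*\le2B$.

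**The final gradient.** In both instances the energy is bounded independently of $L$. Fix $L=L(R)$ so that (4) holds. Then $H=\Theta(N)$, and in (a) we have $F^*=O(N^{-\gamma})$. Choose $N_0$ large enough for the construction of (a) and for $B\le f_0/(16R)$. In (b), set $B=0$.

For every $r\in[1,R]^m$,
$$F_r(x_T)\ge F(x_T)\ge\frac{f_0}2,\qquad F_r(v_J)\le R(b_J+f_J+2B)\le\frac{f_0}4 .$$
By Lemma 2, $\|x_T-v_J\|\le\|x_T-v_0\|+\|v_0\|+\|v_J\|=O(1)$. Convexity therefore gives
$$\|\nabla F_r(x_T)\|\ge\frac{f_0}{4\|x_T-v_J\|}=\Omega(1).$$

Finally, undo the normalization of A.1. With the original $L$, the squared gradient is $\Omega(L^2\nu^2)$. In (a), we can take $\nu^2=\Theta(\Gamma N^\gamma/L)$ and keep $F^*\le\Gamma$. In (b), we can take $\nu^2=\Theta(D^2(1+N)^{\gamma-1})$ and keep $\|x_0-x^*\|\le D$. These choices give the two lower bounds.

By (8), $M=O(\log^7(2+N))$, which bounds $m$ and $d$. The claims about slow clients follow from the schedules above. ∎
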